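# HOW MUCH CAN A LOCAL FILTER REPAIR? SHARP SUFFICIENCY RATES AT HAAR INTERFACES FOR POWER-LAW GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filter placed before downsampling can preserve information that the coarse branch of a diffusion U-Net needs for denoising. Recent work gives one Gaussian model on an $8\times8$ grid where three taps preserve all of it. We determine how far this repair extends for stationary Gaussian data in the large-image limit, with linear convolutional filters and an unrestricted coarse predictor. Finite filters achieve exact repair at two distinct SNRs if and only if the spectrum is rational or no repair is needed. We then consider analytic power-law spectra of order $|\omega|^{-\beta}$, where $\beta>0$ is not an even integer. In spatial dimension $D$, at stride $s$ and any fixed SNR, the smallest predictive sufficiency gap per coarse coordinate for one filter of $\ell^1$ radius $R$ is

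$$\exp\Big(-(2\pi+o(1))\sqrt{(D+\max\{2,\beta\})\,R/s}\Big),\qquad R\to\infty.$$

The construction and the lower bound have the same leading constant in every dimension. For these spectra, any single-channel sequence with root-exponentially small gap has condition number $\exp(\Omega(R^{3/2}))$. A second channel gives an exponentially small gap with bounded filters and a bounded predictor.

## 1 INTRODUCTION

A diffusion denoiser receives a noisy image and predicts the noise (Ho et al., 2020). After rescaling, its input at signal-to-noise ratio $\tau$ is

$$z_\tau=\sqrt\tau\,x_0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I).$$

Let $B^\top$ be normalized average pooling. Anonymous (2026) assigns the target $B^\top\varepsilon$ to the coarse branch of a U-Net and lets that branch observe $B^\top Az_\tau$, where $A$ is a filter. The predictive sufficiency gap (PSG) is the increase in Bayes risk caused by observing this representation in place of $z_\tau$. For one covariance on an $8\times8$ torus, that paper finds an SNR-dependent three-tap filter with zero gap. It also shows that the filter improves on plain pooling for nearby covariances.

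Natural images have approximately power-law spectra, with exponents near 2 (Ruderman & Bialek, 1994). For a general exponent, the sufficient measurement is singular at zero frequency, and a perturbation of a finite example says little about it. This leads to our question: *at fixed retained dimension, how small can a filter of radius $R$ make the gap?*

We answer in three steps. First, we characterize the stationary spectra that admit exact finite repair across SNRs, which explains the three-tap example. Second, for power laws whose exponent is not an even integer, we find the optimal rate as $R\to\infty$, including its leading constant. This is the main result. Third, for the same power laws, we show that one channel can reach this rate only through severe ill-conditioning, whereas two channels converge exponentially with bounded gains.

The rate comes from a connection with rational approximation. The coarse predictor can undo any factor shared by frequencies that alias together, so only ratios of the filter response matter. A finite filter therefore acts as a rational approximant to the spectrum.

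## 2 Related Work

**U-Nets and predictive interfaces.** Williams et al. (2023) separate the encoder transformation from the projection that follows it. The PSG, its Gaussian formula, and pre-projection repair are due to Anonymous (2026), the closest earlier work. We know of no previous rate for the optimal gap as a function of filter size.

**Locality.** Hunt et al. (2026) analyze patch-local denoisers for power-law Gaussian data by cutting off the Wiener filter. Xi (2026) relates score locality to decay of posterior correlations. Those works localize the whole denoiser, while we localize only the interface. Localizing a subspace is also central to numerical homogenization, where exponential and super-exponential estimates are known for second-order elliptic operators (Målqvist & Peterseim, 2014; Hauck et al., 2026). Our main theorem concerns nonlocal, fractional operators.

**Rational approximation.** Newman (1964) discovered root-exponential rational approximation of $|x|$. Sharp univariate rates for $x^\alpha$ were obtained by Ganelius (1979), in integral norms by Andersson (1988), and with exact prefactor by Stahl (2003). Our two scalar lemmas adapt methods from this literature. Lemma 1 combines Ganelius-type nodes with a relative-error bound of the kind proved by Beckermann et al. (2022). Lemma 2 uses the Blaschke-product duality of Newman (1979) and Andersson, modified to tolerate exceptional sets and to locate poles.

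The univariate theorems do not determine the PSG. Our approximants are multivariate, their numerator and denominator are translates of one polynomial, and the loss stays bounded at poles. The construction in Appendix A.3 and the zero count in Appendix A.5 handle these constraints without losing the leading constant.

## 3 Predictive Sufficiency at Stationary Interfaces

### 3.1 The Gap in Frequency Coordinates

Fix a dimension $D\ge1$ and an integer stride $s\ge2$. A *spectrum* is an even, positive, continuous function $S$ on $\mathbb T^D\setminus\{0\}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. On the pixel torus $(\mathbb Z/sL\mathbb Z)^D$, let $x_0$ be a centered stationary Gaussian field, independent of $\varepsilon$, with covariance eigenvalues $S(\omega)$. The zero frequency may have any positive variance. The columns of $B$ are the normalized indicators of the $L^D$ pooling cells.

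A *filter* is a finitely supported real convolution $A$. We identify it with the trigonometric polynomial $k$ that is the symbol of $A^\top$. It has *radius at most $R$* if its taps lie in $\{j\in\mathbb Z^D:|j|_1\le R\}$. Its gap per coarse coordinate is

$$\Delta(k)=\lim_{L\to\infty}L^{-D}\,\mathbb E\big\|\mathbb E[B^\top\varepsilon\mid z_\tau]-\mathbb E[B^\top\varepsilon\mid B^\top Az_\tau]\big\|^2 .$$

Let $\Delta_R^\star$ be the infimum over filters of radius at most $R$. Filters may depend on $\tau$.

Write $\Xi=(2\pi/s)\{0,\dots,s-1\}^D$ for the aliases and $\Omega=[-\pi/s,\pi/s]^D$ for a fundamental domain. For a function $F$, put $F_\xi(\omega)=F(\omega+\xi)$. Call $F$ *alias-invariant* if $F_\xi=F$ for every $\xi\in\Xi$. Define

$$b(\omega)=\prod_{i=1}^D\frac1s\sum_{j=0}^{s-1}e^{-\mathrm ij\omega_i},\qquad f=\frac1{1+\tau S},\qquad w=|b|^2f .$$

**Proposition 1** (Alias formula). *The limit exists, and*

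$$\Delta(k)=\frac1{|\Omega|}\int_\Omega\delta_k\,d\omega,\qquad \delta_k=\min_{t\in\mathbb C}\sum_{\xi\in\Xi}w_\xi\Big|1-t\,\frac{k_\xi}{f_\xi}\Big|^2\in[0,1].\tag{1}$$

*For two retained channels, the same formula holds with $tk$ replaced by $t_1k^{(1)}+t_2k^{(2)}$.*

### 3.2 Exact Finite Repair

Call $S$ *rational* if it agrees almost everywhere with a quotient of trigonometric polynomials.

**Theorem 1** (Exact repair). *For a spectrum $S$, the following are equivalent:*

1. *There are two distinct positive SNRs at each of which some filter has zero gap.*
2. *At every positive SNR, some filter has zero gap.*
3. *$S$ is rational or is alias-invariant almost everywhere.*

*In the alias-invariant case, $k=1$ suffices. If $S=N/G$ with real even trigonometric polynomials, one may take*

$$k=G\prod_{\xi\ne0}(G+\tau N)_\xi.\tag{2}$$

The example of Anonymous (2026) has horizontal spectrum $(6-c)/(2+c)$, where $c=\cos\omega$. In that coordinate, (2) gives the five-tap filter $4-c^2+\tau(12+8c+c^2)$. On the eight-point torus, the only alias pairs that impose a condition have $c^2=1/2$. There the filter is proportional to $1+2\rho c$ with $\rho=8\tau/(7+25\tau)$, which is that paper's three-tap solution.

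For another example, let $\lambda(\omega)=\sum_i4\sin^2(\omega_i/2)$ be the symbol of the lattice Laplacian. When $S=1/\lambda$ and $D=s=2$, radius four gives exact repair at every SNR.

## 4 Pre-Projection Repair for Power-Law Spectra

An *analytic power-law spectrum* is

$$S=\Lambda^{-\beta/2},\qquad\beta>0,$$

where $\Lambda\ge0$ is even and real analytic on $\mathbb T^D$, vanishes only at $0$, and has positive-definite Hessian there. The basic example is $\Lambda=\lambda$. Anisotropy and even positive analytic modulations are also allowed. Put

$$p=D+\max\{2,\beta\}.$$

**Theorem 2** (Sharp rate of local repair). *Fix $D\ge1$, $s\ge2$, $\tau>0$, and an analytic power-law spectrum whose exponent $\beta$ is not an even integer. Then*

$$\lim_{R\to\infty}\frac{-\log\Delta_R^\star}{\sqrt R}=2\pi\sqrt{\frac ps}.$$

The constant is independent of $\tau$ and $\Lambda$. For $2\times2$ pooling of images with $0<\beta<2$, the optimal gap is $\exp(-(2\pi+o(1))\sqrt{2R})$.

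The maximum in $p$ comes from the weights in (1). On $\Omega$,

$$w_0\asymp|\omega|^\beta,\qquad w_\xi\asymp\prod_{i:\,\xi_i\ne0}\omega_i^2\quad(\xi\ne0).\tag{3}$$

Thus the principal frequency carries predictable variance of order $|\omega|^\beta$, and its aliases together carry order $|\omega|^2$. If the filter balances these two parts slightly incorrectly, the predictor fits the larger part and pays for the smaller.

**Corollary 1** (Other filter classes). *Under the assumptions of Theorem 2, the same limit holds for arbitrary single-channel stride-$s$ convolutions of radius $R$. For filters supported in $[-R,R]^D$, the corresponding lower and upper limits lie between $2\pi\sqrt{p/s}$ and $2\pi\sqrt{Dp/s}$.*

The condition number of the interface $B^\top A$ on the infinite lattice is

$$\operatorname{cond}(k)=\frac{\sup_\omega(\sum_\xi|k_\xi b_\xi|^2)^{1/2}}{\inf_\omega(\sum_\xi|k_\xi b_\xi|^2)^{1/2}}\in[1,\infty].$$

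**Theorem 3** (Necessary ill-conditioning). *Under the assumptions of Theorem 2, fix $q>0$. Suppose filters $k^{[R]}$ of radius at most $R$ satisfy $\Delta(k^{[R]})\le e^{-q\sqrt R}$ along a sequence $R\to\infty$. Then*

$$\log\operatorname{cond}(k^{[R]})\ge\Big(\frac{q^3}{6\pi^2p^2}-o(1)\Big)R^{3/2}.$$

**Proposition 2** (One additional channel). *Fix $D,s,\tau$ and any analytic power-law spectrum. There are constants $C,c>0$ such that, for all large $R$, two filters of radius at most $R$ have joint gap at most $Ce^{-cR}$. Their symbols are bounded by $C$, and the bound is achieved with predictor multipliers $|t_1|,|t_2|\le1$.*

For $2\times2$ pooling, retaining two of the four available dimensions therefore improves the rate from root-exponential to at least exponential. All proofs are in Appendix A.

## 5 Discussion and Limitations

The results concern Gaussian data, linear convolutional interfaces, and Bayes-optimal coarse predictors. Image size tends to infinity before filter radius does. The convergence in Theorem 2 is not claimed to be uniform in $\tau$ or $\beta$, so it gives no numerical estimate for a $3\times3$ adapter.

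For square supports in dimension $D\ge2$, we determine the leading constant only within a factor $\sqrt D$. We do not claim that Theorem 3 or Proposition 2 is optimal. Theorem 3 does expose a limitation of the PSG as a design criterion: the gap is unchanged by invertible coarse operations, so it does not charge for the precision needed to undo them. We make no claim about generation quality.

## 6 Conclusion

For stationary Gaussian data, nontrivial exact repair across SNRs requires a rational spectrum. For analytic power laws whose exponent is not an even integer, the best single-channel gap is root-exponential in the radius, with an explicit constant in every dimension. Reaching that rate forces ill-conditioning, while a second channel gives exponential accuracy with bounded gains.

## AI use statement

An AI system developed the results and wrote this paper. The proofs have not been formally verified or independently refereed.

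## Reproducibility statement

No result relies on numerical computation. Appendix A contains the proofs and states the classical facts they use.

## A PROOFS

Constants $C,c>0$ may change between occurrences. They depend only on fixed parameters, and never on $R$, the auxiliary large parameter $U$, or the filter.

### A.1 Proof of Proposition 1 and Theorem 1

Let $\Sigma_\tau=\operatorname{Cov}(z_\tau)$ and $M=A^\top B$. The full-input predictor is $B^\top\Sigma_\tau^{-1}z_\tau$. By joint Gaussianity, the restricted predictor is its best linear approximation from $M^\top z_\tau$. The unnormalized gap is therefore

$$\min_T\big\|\Sigma_\tau^{1/2}(\Sigma_\tau^{-1}B-MT)\big\|_F^2 .$$

Allowing complex $T$ does not change this minimum. In unitary Fourier coordinates, $B$ maps the coarse mode $s\omega$ to $(b_\xi(\omega))_\xi$, and $M$ maps it to $(k_\xi b_\xi)_\xi$. Distinct coarse modes occupy disjoint sets of frequencies. Each contributes

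$$\min_t\sum_\xi f_\xi^{-1}|f_\xi b_\xi-tk_\xi b_\xi|^2=\delta_k .$$

Since $\sum_\xi|b_\xi|^2=1$, taking $t=0$ gives $\delta_k\le1$. The function $\delta_k$ is continuous at every nonzero $\omega\in\Omega$ where $(k_\xi b_\xi)_\xi$ has its generic rank, hence almost everywhere. Its Riemann sums converge to (1). The two-channel proof is identical. ∎

Requiring $M$ to have full column rank would not change $\Delta_R^\star$. For all but countably many real $\epsilon$, the symbol $k+\epsilon$ is nonzero at every frequency of every finite torus. For $k\not\equiv0$, dominated convergence gives $\Delta(k+\epsilon)\to\Delta(k)$ as $\epsilon\to0$.

*Proof of Theorem 1.* Since $w>0$ almost everywhere, a nonzero filter has zero gap exactly when $k/f$ is alias-invariant almost everywhere. This holds for $k=1$ when $S$ is alias-invariant.

If $S=N/G$, we can make $N$ and $G$ real and even by multiplying both by $\overline G$ and then adding their reflections. For the filter (2), $k/f=\prod_\xi(G+\tau N)_\xi$ is alias-invariant. Thus statement 3 implies statement 2, which implies statement 1.

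Suppose statement 1 holds at $\tau_1\ne\tau_2$. For fixed $\xi$, each function $r_j=(1+\tau_jS)/(1+\tau_jS_\xi)$ equals $k_\xi/k$ for the corresponding filter, so it is rational. Eliminating $S$ gives

$$(r_1-r_2)S_\xi=\frac{1-r_1}{\tau_1}-\frac{1-r_2}{\tau_2}.$$

If $r_1\not\equiv r_2$ for some $\xi$, then $S$ is rational. Otherwise the identity forces $r_1\equiv1$ for every $\xi$, and $S$ is alias-invariant. ∎

### A.2 One-Sided Rational Approximation

**Lemma 1.** *Fix $0<\gamma<1$ and $p>0$. For large $U$ there is a real rational function $r$, positive and decreasing on $(0,\infty)$, of degree at most*

$$m=\frac{pU^2}{4\pi^2}+O(U\log U),$$

*such that $\eta(x)=1-x^\gamma r(x)$ satisfies*

$$0\le\eta(x)<1,\qquad \eta(x)\le U^C\big(e^{-U}/\sqrt x\big)^{p/2}\qquad(0<x\le1).$$

*Proof.* Put $h=2\pi/\sqrt p$, $T=2\log U$, $m=\lceil(U+T)^2/h^2\rceil$, and $y_j=e^{-U+h\sqrt j}$ for $1\le j\le m$. With $d\mu=\pi^{-1}\sin(\pi\gamma)u^{-\gamma}du$ on $(0,\infty)$, we have $x^{-\gamma}=\int(u+x)^{-1}d\mu$.

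Let $\mathcal V$ be the real span of the functions $(u+y_j^2)^{-1}$, and define

$$r(x)=\max_{\phi\in\mathcal V}\int\big(2\phi-(u+x)\phi^2\big)\,d\mu .$$

This equals $v^\top(K_0+xK_1)^{-1}v$ for a nonzero vector $v$ and positive-definite $m\times m$ Gram matrices $K_0,K_1$. It is therefore positive, decreasing, and rational of degree at most $m$. Completing the square gives

$$x^{-\gamma}-r(x)=\min_{\phi\in\mathcal V}\int\big(1-(u+x)\phi\big)^2\frac{d\mu}{u+x}.\tag{4}$$

Let $\mathcal B(y)=\prod_j(y_j-y)/(y_j+y)$. The even function $\mathcal B+1/\mathcal B$ equals $\Theta(y^2)$, where $\Theta$ is rational, bounded at infinity, and has only simple poles at the $y_j^2$. For $u>0$, we have $|\Theta(-u)|\le2$. For $x>0$ different from the poles, we have $|\Theta(x)|\ge|\mathcal B(\sqrt x)|^{-1}$.

The function $1-\Theta(-u)/\Theta(x)$ vanishes at $u=-x$, so it equals $(u+x)\phi(u)$ for some $\phi\in\mathcal V$. Using this $\phi$ in (4), and continuity at the nodes, gives

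$$0\le\eta(x)\le4\mathcal B(\sqrt x)^2.$$

Write $\sqrt x=e^{-U+z}$. For $z<T$, the claimed bound follows from $\eta<1$. For $T\le z\le U$ and $0<u<T$, the number $N(u)$ of indices with $|z-h\sqrt j|\le u$ is at least $4zu/h^2-1$. Since $\int_0^\infty u/\sinh u\,du=\pi^2/4$,

$$\begin{aligned}-\log|\mathcal B(\sqrt x)|&=\sum_j\log\coth\frac{|z-h\sqrt j|}2=\int_0^\infty\frac{N(u)}{\sinh u}\,du\\&\ge\int_{1/U}^T\frac{4zu/h^2-1}{\sinh u}\,du\ge\frac{pz}4-C\log U .\end{aligned}$$

Hence $\eta(x)\le U^Ce^{-pz/2}$. ∎

### A.3 Proof of Theorem 2: Construction

Put $\alpha=\beta/2$ and

$$\kappa(\omega)=\frac1D\sum_i\sin^2(s\omega_i/2).$$

This polynomial has radius $s$, is alias-invariant, takes values in $[0,1]$, and satisfies $\kappa\asymp|\omega|^2\asymp\Lambda$ on $\Omega$.

We use the Gevrey class defined by the bounds $|\partial^\nu F|\le KH^{|\nu|}(\nu!)^{3/2}$. It contains analytic functions and compactly supported cutoffs, and is closed under products and reciprocals of nonvanishing functions (Rodino, 1993). Integration by parts bounds the $j$th Fourier coefficient by $CKe^{-c|j|^{2/3}}$, with $C,c$ depending only on $H,D$.

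The functions $z_i=\sin(s\omega_i)$ are local coordinates at $0$. Both $\Lambda$ and $\kappa$ vanish there to second order. On a small complex polydisc $\mathcal N$ about $0$, each is thus a quadratic form in $z$ with bounded holomorphic coefficients. Fix an even Gevrey cutoff $0\le\chi\le1$, equal to $1$ near $0$, with compact support in $\mathcal N\cap\operatorname{int}\Omega$.

**Step 1: approximate the singular factor.** Apply Lemma 1 in one of two ways.

- If $\beta<2$, take $\gamma=\alpha$ and $X(x)=r(x)=x^{-\alpha}(1-\eta(x))$.
- If $\beta>2$, take $\gamma=\lceil\alpha\rceil-\alpha$ and $X(x)=1/(x^{\lceil\alpha\rceil}r(x))=x^{-\alpha}/(1-\eta(x))$.

In lowest terms, $X=P/Q$ with degrees at most $m+O(1)$. Since $r(x)\ge r(1)\ge1/2$ on $(0,1]$ for large $U$,

$$0<X(x)\le2x^{-\lceil\alpha\rceil}.\tag{5}$$

Below, $X,P,Q,\eta$ are evaluated at $\kappa$. Define

$$\widetilde S=(1-\chi)S+\chi S\kappa^\alpha X,\qquad\widetilde f=(1+\tau\widetilde S)^{-1}.$$

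On $\Omega$, we have $\widetilde f_\xi=f_\xi$ for $\xi\ne0$. If $\beta<2$, then $f_0/\widetilde f_0\in[1-\eta,1]$, and we choose $t=f_0/\widetilde f_0$. If $\beta>2$, then $\widetilde f_0/f_0\in[1-\eta,1]$, and we choose $t=1$. In either case, (3) gives

$$0\le t\widetilde f_\xi/f_\xi\le1,\qquad\sum_\xi w_\xi|1-t\widetilde f_\xi/f_\xi|^2\le C|\omega|^{p-D}\eta^2\le U^Ce^{-pU}|\omega|^{-D}.\tag{6}$$

**Step 2: clear the denominator.** Let

$$v=1+\tau(1-\chi)S,\qquad g=\tau\chi v^{-1}(\Lambda/\kappa)^{-\alpha},\qquad g^\circ=\sum_{\xi\ne0}g_\xi .$$

Then $1/\widetilde f=v(1+gX)$. The supports of $g$ and $g^\circ$ are disjoint, so

$$v^{-1}(1+g^\circ X)=\Big(1+X\sum_\xi g_\xi\Big)\widetilde f.\tag{7}$$

The factor in parentheses on the right is positive and alias-invariant. The left side is linear in $X$, so the degree of $X$ will be paid only once, regardless of the number of aliases.

**Step 3: approximate the remaining factors.** Set $C_0=p+2p\lceil\alpha\rceil$. We claim that there are $J=O(U)$ and a real even trigonometric polynomial $\Gamma$ of radius $O(U^{3/2})$ with

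$$|\Gamma-\kappa^Jg|\le e^{-C_0U}\kappa^J\quad\text{on }\mathbb T^D\setminus\{0\}.\tag{8}$$

On $\Omega\setminus\{0\}$, the ratio $\Lambda/\kappa$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Truncate the binomial series of $x^{-\alpha}$ about $c_2$. This gives a polynomial $\psi$ of degree $J=O(U)$, with coefficients bounded by $e^{CJ}$ and error at most $e^{-(C_0+1)U}$ on that interval.

The expression $\kappa^J\psi(\Lambda/\kappa)$ is a homogeneous polynomial of degree $J$ in $(\Lambda,\kappa)$. Expanding the two quadratic forms gives

$$\kappa^J\psi(\Lambda/\kappa)=\sum_{|\nu|=2J}z^\nu F_\nu,$$

where each $F_\nu$ is holomorphic and bounded by $e^{CJ}$ on $\mathcal N$. By Cauchy's estimates, the functions $\tau\chi v^{-1}F_\nu$, extended by zero, satisfy the Gevrey bound with fixed $H$ and $K=e^{CJ}$.

Replace each of these functions by its Fourier truncation at radius $C_1U^{3/2}$. There are at most $D^{2J}$ terms, and $|z^\nu|\le(4D\kappa)^J$ on the whole torus. The total truncation error is therefore at most $\exp(CJ-cC_1^{2/3}U)\kappa^J$. Choosing $C_1$ large and taking the real even part proves (8).

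Fourier truncation also gives a real even $V$ of radius $O(U^{3/2})$ with $|V-1/v|\le e^{-pU}$.

**Step 4: assemble the filter.** Define

$$k=V\Big(\kappa^JQ+P\sum_{\xi\ne0}\Gamma_\xi\Big).$$

It is real and even, and its radius is at most $spU^2/(4\pi^2)+O(U^{3/2})$. Where $\kappa\ge e^{-2pU}$, equations (5), (7), and (8), together with $1+g^\circ X\ge1$, yield

$$k=\kappa^JQ\Big(1+X\sum_\xi g_\xi\Big)\,\widetilde f\,\big(1+O(e^{-pU})\big).$$

The prefactor of $\widetilde f$ is nonzero and alias-invariant, so it can be absorbed into $t$. By (6), on this part of $\Omega$,

$$\delta_k\le U^Ce^{-pU}|\omega|^{-D}+Ce^{-2pU}.$$

The integral of $|\omega|^{-D}$ over this part is $O(U)$. The remaining part has measure $O(e^{-pDU})$, and $\delta_k\le1$ there. Thus $\Delta(k)\le U^Ce^{-pU}$.

A radius budget $R$ allows $U=(2\pi-o(1))\sqrt{R/(sp)}$. This proves the upper bound on $\Delta_R^\star$. ∎

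### A.4 A Pole Count with Exceptional Sets

**Lemma 2.** *Fix $a,C_0>0$ and $\beta>0$ not an even integer. Let $U$ be large, and let $\varrho=P/Q$ be a quotient of complex polynomials of degree at most $C_0U^2$. Suppose that, for both signs,*

$$|e^{\beta v}\varrho(\pm e^v)-1|\le e^{-av}\qquad(v\in[0,U]\setminus E),$$

*where $E\subset[0,U]$ has measure at most $U^{-4}$. Then, for every $0\le V\le U$, the polynomial $Q$ has at least*

$$aV^2/\pi^2-CU\log U$$

*zeros in $|y|\le e^V$, counted with multiplicity.*

*Proof.* It suffices to find half this many poles in the open upper half-plane. Applying the same argument to $\overline{\varrho(\bar y)}$ then handles the lower half-plane. Put $T=3\log U$. We may assume $V\ge4T$, since otherwise the claim is trivial.

On the strip $0<\operatorname{Im}z<\pi$, let $\Phi(z)=e^{\beta z}\varrho(e^z)$. For $v\in\mathcal G=[0,U]\setminus E$, it is within $e^{-av}$ of $1$ on the lower edge, and of $\zeta=e^{\mathrm i\pi\beta}\ne1$ on the upper edge.

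**Step 1: control $\Phi$ off $\mathcal G$.** For any $u\in\mathbb C$, real $h$, and unit interval $I$, the function $F(v)=\log|e^v-u|$ satisfies

$$\int_I|F(v+h)-F(v)|\,dv\le C(|h|+|h|^{1/2}).\tag{9}$$

The case $u=0$ is immediate. Otherwise translate so that $|u|=1$. Then

$$|F(v)-\max(v,0)|\le-\log(1-e^{-|v|}),\qquad |F'(v)|\le1+1/|v|.$$

The first bound is integrable on $\mathbb R$, which proves (9) for $|h|\ge1/4$. For smaller $h$, use the first bound on $|v|\le2|h|$ and the second elsewhere. The result is $O(|h|\log(1/|h|))$.

Set $\ell(v)=\log(1+|\Phi(v)|+|\Phi(v+\mathrm i\pi)|)$. This is 1-Lipschitz in each of the two log-moduli. Factoring $P$ and $Q$ shows that $\ell$ satisfies (9) with constant $CU^2$. Also $\ell\le\log5$ on $\mathcal G$.

Write $d=U^{-4}$. For every $v\in[0,U]$, the shifts $|h|\le2d$ with $v+h\in\mathcal G$ have measure at least $d$. Hence

$$\ell(v)\le\log5+d^{-1}\int_{-2d}^{2d}|\ell(v+h)-\ell(v)|\,dh .$$

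Integration over $E$ gives the first estimate below. Comparison with $[0,1]$ through (9) gives the second:

$$\int_E\ell\le CU,\qquad\int_h^{h+1}\ell\le CU^2(1+|h|)\quad(h\in\mathbb R).\tag{10}$$

**Step 2: construct a test function.** Put $W(v)=-av$ on $\mathcal G$ and $W=\ell$ elsewhere. By (10), there is an outer function $O$ on the strip with modulus $e^{-W}$ on both edges. It is bounded because $W\ge-aU$. By symmetry it can be chosen positive on the midline, where the Poisson formula reads

$$\log O(v+\mathrm i\pi/2)=-\int_{\mathbb R}\frac{W(u)}{\pi\cosh(v-u)}\,du.\tag{11}$$

Let $y_j$ be the poles of $\varrho$ in the open upper half-plane, with multiplicity. Define

$$\mathcal B(y)=\prod_j\frac{(y-y_j)(y+\bar y_j)}{(y-\bar y_j)(y+y_j)},\qquad H(z)=\mathcal B(e^z)\,O(z)\,e^{-(z-\mathrm i\pi/2)^2/U^2}.$$

The product $\mathcal B$ has modulus one on the real axis. On the imaginary axis,

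$$\mathcal B(\mathrm ie^v)=\prod_j\Big|\frac{\mathrm ie^v-y_j}{\mathrm ie^v-\bar y_j}\Big|^2\ge\prod_j\tanh^2\frac{v-\log|y_j|}2.\tag{12}$$

In particular, $H\ge0$ on the midline.

We use Smirnov's maximum principle: a product of a bounded holomorphic function and an outer function is bounded if its boundary values are essentially bounded (Duren, 1970, Chapter 2). It applies to $\mathcal B(e^z)O(z)\Phi(z)$. Indeed, $\mathcal B$ cancels the interior poles, and $y^\beta$ and the reciprocals of the remaining denominator factors are outer. The boundary values are bounded by $2e^{aU}$.

Thus both $H$ and $H\Phi$ are bounded holomorphic functions times the Gaussian factor. By Cauchy's theorem and dominated convergence, each has the same integral on every horizontal line of the closed strip. With $I_H=\int H(v+\mathrm i\pi/2)\,dv$, this gives

$$(1-\zeta)I_H=\int_{\mathbb R}H(1-\Phi)-\int_{\mathbb R+\mathrm i\pi}H(\zeta-\Phi).$$

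By the definition of $W$, both integrands are bounded in modulus by the Gaussian factor. Therefore $I_H\le CU$.

**Step 3: apply Jensen's inequality.** For $\mathcal J=[T,V-T]$,

$$\int_{\mathcal J}\log H(v+\mathrm i\pi/2)\,dv\le|\mathcal J|\log\frac{CU}{|\mathcal J|}\le CU.\tag{13}$$

We bound the contributions of the three factors of $H$ from below. The Gaussian contributes at least $-U$.

Let $N_+$ count the $y_j$ with $|y_j|\le e^V$. Since $\int_{\mathbb R}\log\tanh^2(v/2)\,dv=-\pi^2$, equation (12) shows that each such pole contributes at least $-\pi^2$. Each other pole contributes at least $-Ce^{-T}$. The contribution of $\mathcal B$ is thus at least $-\pi^2N_+-C$.

By (11), the contribution of $O$ is $-\int W\varphi$, where $\varphi=\mathbf 1_{\mathcal J}*(\pi\cosh)^{-1}$. The kernel is even and has mass one, so

$$-\int W\varphi=a\Big(\frac{V^2}2-TV\Big)-\int_{\mathbb R\setminus\mathcal G}(av+\ell)\varphi\,dv .$$

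We have $0\le\varphi\le1$ everywhere and $\varphi(v)\le e^{-T-\operatorname{dist}(v,[0,U])}$ outside $[0,U]$. By (10), the last integral is $O(U)$. Substitution in (13) gives $\pi^2N_+\ge aV^2/2-CU\log U$. ∎

### A.5 Lower Bound in Theorem 2 and Proof of Theorem 3

Fix $q>0$. Suppose that, along a sequence $R\to\infty$, filters $k$ of radius at most $R$ satisfy

$$\Delta(k)\le e^{-pU},\qquad U=q\sqrt R/p.$$

Normalize $\|k\|_\infty=1$ and put $n=2R/s$. We will extract a univariate rational approximant of degree $n+o(R)$.

**Step 1: select curves through zero frequency.** For $\theta\in\mathcal E=\{\theta\in\mathbb R^D:1/4\le|\theta_i|\le1/2\}$, define

$$\omega^\theta_i(y)=\frac2s\arcsin(\theta_iy).$$

These functions are holomorphic near the closed unit disc and uniformly bounded on it. For real $0<|y|\le1$, the map $\theta\mapsto\omega^\theta(y)$ is injective into $\Omega$, with absolute Jacobian at least $c|y|^D$. Therefore

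$$I(\theta)=\int_{e^{-U}\le|y|\le1}|y|^D\delta_k(\omega^\theta(y))\frac{dy}{|y|}\qquad\text{satisfies}\qquad\int_{\mathcal E}I\le CUe^{-pU}.$$

Mahler's inequality states that, for a polynomial with partial degrees $d_i$, the sum of the absolute coefficients is at most $2^{\sum d_i}$ times the geometric mean of its modulus on the torus (Mahler, 1962). It gives

$$\int_{\mathbb T^D}\log(1/|k|)\le CR.\tag{14}$$

The integrand is nonnegative. Changing variables and averaging over $\mathcal E$, we can choose one $\theta$ such that, for every coordinate sign change $\sigma\in\{\pm1\}^D$ and every $\xi\in\Xi$,

$$I(\sigma\theta)\le CUe^{-pU},\qquad|k(\omega^{\sigma\theta}(1/2)+\xi)|\ge e^{-CR}.\tag{15}$$

**Step 2: count zeros.** Consider

$$\Pi(\omega)=\prod_{\sigma,\xi}k(\sigma\omega+\xi).$$

It has radius at most $(2s)^DR$, and is even and $2\pi/s$-periodic in each coordinate. It is therefore a linear combination of products $\prod_i\cos(j_is\omega_i)$ with $s|j|_1\le(2s)^DR$. Hence it is a polynomial of total degree at most $(2s)^DR/s$ in the variables $\sin^2(s\omega_i/2)$.

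On our curve these variables equal $\theta_i^2y^2$. Thus $\Pi(\omega^\theta(y))$ is a polynomial in $y$ of degree at most $(2s)^Dn$, and it is nonzero by (15). One of its $(2s)^D$ factors has at most $n$ zeros in the unit disc.

Replace $\theta$ by the corresponding $\sigma\theta$, and call the corresponding alias $\xi^*$. From now on, $k_\xi,f_\xi,w_\xi,\delta_k$ denote their values at $\omega^\theta(y)$. All $k_\xi$ are bounded by $e^{CR}$ on the unit disc.

Divide $k_{\xi^*}$ by the Blaschke product of its zeros $u_j$ in that disc. The quotient has no zeros, is bounded by $e^{CR}$, and has modulus at least $e^{-CR}$ at $1/2$. Harnack's inequality gives

$$|k_{\xi^*}(y)|\ge e^{-CR}\prod_j\frac{|y-u_j|}2\qquad(|y|\le1/2).$$

Discard the values of $\log|y|$ within $R^{-4}$ of some $\log|u_j|$. They have measure $O(R^{-3})=O(U^{-6})$. For the remaining $|y|\le1/2$,

$$|k_{\xi^*}(y)|\ge e^{-CR\log R}|y|^n.\tag{16}$$

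**Step 3: extract an approximation to $|y|^{-\beta}$.** By (15) and Markov's inequality, we may discard another set of values of $\log|y|$, of measure $O(U^{-6})$, so that

$$|y|^D\delta_k\le U^7e^{-pU}$$

for both signs of every remaining real $y$ with $e^{-U}\le|y|\le1$. Put

$$y_0=U^{10/p}e^{-U},\qquad y_1=e^{-R^{1/3}}.$$

Call a real $y$ *good* if $y_0\le|y|\le y_1$ and it has not been discarded.

Use the subscript $1$ for the alias $(2\pi/s,0,\dots,0)$. By (3), $\min(w_0,w_1)\ge c|y|^{p-D}$. At a good point, the optimal $t$ in (1) therefore satisfies, for large $R$,

$$|1-tk_0/f_0|,\ |1-tk_1/f_1|\le\eta(y):=U^{-1}(y_0/|y|)^{p/2}.\tag{17}$$

In particular, $|tk_0|\ge c|y|^\beta$. Since $\delta_k\le1$, we also have $|tk_{\xi^*}|\le1+w_{\xi^*}^{-1/2}\le C|y|^{-C}$. Combining these bounds with (16) and $|y|\ge e^{-U}$ gives

$$|k_0(y)|\ge e^{-CR\log R}|y|^n.\tag{18}$$

The Hessian assumption gives $S(\omega^\theta(y))=|y|^{-\beta}h(y)$ for small real $y\ne0$, where

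$$h(y)=\big(\Lambda(\omega^\theta(y))/y^2\big)^{-\beta/2}.$$

On a fixed disc about $0$, uniformly in $\theta$, the functions $h$, $1/h$, and $1/f_1$ are holomorphic and bounded. Hence

$$\mathcal P=k_1/f_1-k_0,\qquad\mathcal Q=\tau hk_0$$

are holomorphic and bounded by $e^{CR}$ there. At good points, $f_0\le1/2$ for large $R$, and (17) gives

$$\Big||y|^\beta\frac{\mathcal P}{\mathcal Q}-1\Big|=\frac{|k_1/f_1-k_0/f_0|}{(1-f_0)|k_0/f_0|}\le8\eta(y).$$

**Step 4: pass to polynomials.** Let $P,Q$ be the Taylor polynomials of $\mathcal P,\mathcal Q$ of degree $n'=\lceil n+R^{3/4}\rceil$. On $|y|\le y_1$, their errors are at most $e^{CR}|y|^{n'}$. At good points, (18) yields

$$\frac{|P-\mathcal P|+|Q-\mathcal Q|}{|\mathcal Q|}\le e^{CR\log R}y_1^{R^{3/4}}=e^{CR\log R-R^{13/12}}\le e^{-R}.$$

Consequently,

$$\big||y|^\beta P/Q-1\big|\le8\eta(y)+Ce^{-R}\le(y_0/|y|)^{p/2}.$$

Apply Lemma 2 to $y_0^\beta(P/Q)(y_0y)$, with $a=p/2$ and length $U'=\log(y_1/y_0)=(1-o(1))U$. Its degree is $O(U^2)$ and its exceptional set has measure $O(U^{-6})$, as required. The number $N(V)$ of zeros of $Q$ in $|y|\le y_0e^V$ satisfies

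$$N(V)\ge\frac{pV^2}{2\pi^2}-CU\log U\qquad(0\le V\le U').\tag{19}$$

**Completion of Theorem 2.** Since $N(U')\le n'$, dividing (19) by $R$ and taking the limit gives

$$\frac{q^2}{2\pi^2p}\le\frac2s.$$

Thus $q\le2\pi\sqrt{p/s}$. For any larger $q$, it follows that $\Delta_R^\star\ge e^{-q\sqrt R}$ for all sufficiently large $R$. Together with Appendix A.3, this proves the theorem. ∎

**Completion of Theorem 3.** At $\omega=0$, only $b_0$ is nonzero, and $b_0=1$. The denominator of $\operatorname{cond}(k)$ is therefore at most $|k(0)|$, so we may assume $k(0)\ne0$. The numerator is at least the geometric mean of $|kb|$, which is at least $e^{-CR}$ by (14).

We have $Q(0)=\tau h(0)k(0)$, and $|Q|\le e^{CR}$ on $|y|=y_1$. Jensen's formula and (19) give

$$\log|k(0)|\le CR-\int_0^{U'}N(V)\,dV\le-(1-o(1))\frac{pU^3}{6\pi^2}.$$

Substituting $U=q\sqrt R/p$ proves the claim. ∎

### A.6 Proof of Corollary 1 and Proposition 2

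A general stride-$s$ convolution with symbol $\mu$ retains the line spanned by $(\mu_\xi)_\xi$ at each coarse frequency. Put $k=\mu\prod_i(1-e^{-\mathrm i\omega_i})$. Then

$$kb=s^{-D}\mu\prod_i(1-e^{-\mathrm is\omega_i}).$$

The product on the right is alias-invariant and nonzero almost everywhere. Thus $k$ has the same gap, with radius larger by at most $D$. Conversely, a filter followed by pooling is a strided convolution with radius larger by at most $D(s-1)$. These bounded changes do not affect the limit. Finally, $[-R,R]^D$ lies between the $\ell^1$ balls of radii $R$ and $DR$. This proves Corollary 1. ∎

For Proposition 2, let $\Omega_j=(j/5)\Omega$. For a large integer $n$, choose even cutoffs $0\le\chi^{(1)},\chi^{(2)}\le1$ with the following properties:

- $\chi^{(1)}=1$ on $\Omega_1$, with support in $\Omega_2$.
- $\chi^{(2)}=1$ on $\Omega_3$, with support in $\Omega_4$.
- Both satisfy $|\partial_i^j\chi|\le(Cn)^j$ for $j\le n$.

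These are the standard Ehrenpreis cutoffs, obtained by convolving the indicator of a cube with $n+1$ uniform densities on cubes of side $c/n$.

The function $\mathcal T=\sum_\xi(\chi^{(1)}f)_\xi$ is alias-invariant and satisfies $0\le\mathcal T\le f_0\le1$ on $\Omega$. With $l=\lceil\beta/2\rceil$ and $F=(1-\chi^{(1)})f\lambda^{-l}$,

$$f=\mathcal T\chi^{(2)}+\lambda^lF.$$

Since $f\lambda^{-l}$ is analytic away from $0$, Leibniz's rule gives $|\partial_i^nF|\le(Cn)^n$. The Fourier coefficients of $F$ and $\chi^{(2)}$ at $j\ne0$ are therefore bounded by $(Cn/|j|_\infty)^n$. For a sufficiently large constant $C_1$, their truncations $\widetilde F$ and $\widetilde\chi$ at radius $C_1n$ have uniform error at most $e^{-n}$.

Take $k^{(1)}=\widetilde\chi$ and $k^{(2)}=\lambda^l\widetilde F$, with multipliers $t_1=\mathcal T$ and $t_2=1$. The filters are uniformly bounded. Proposition 1 gives, on $\Omega$,

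$$\delta\le2e^{-2n}\sum_\xi|b_\xi|^2\,\frac{\mathcal T^2+\lambda_\xi^{2l}}{f_\xi}\le Ce^{-2n},$$

because $f_0\asymp|\omega|^\beta$ and $f_\xi\asymp1$ for $\xi\ne0$. Choosing $n=\lfloor(R-l)/C_1\rfloor$ completes the proof. ∎
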